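\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Deadlines for Predicting Diagonalizability of a Mean Matrix}
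\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao \cite{zhao} proved that, in each fixed dimension, diagonalizability of the mean $M$ of i.i.d.\ random matrices can be predicted with finitely many errors almost surely. We determine how early the last error can be made to occur. Let $\kappa$ be the eigenvector condition number of a diagonalizable mean, and let $\nu$ be the size of the defect of a nondiagonalizable one. Under an $r$th moment bound, a last error time of order $\kappa^a$ in the first case and $\nu^{-b}$ in the second is attainable if and only if
\[
 \frac2a+\frac1b+\frac1{\min\{r,2\}}\leq1 .
\]
This holds over $\R$ and over $\C$, in every dimension $d\geq2$. The predictor runs in polynomial time, and its guarantee involves neither the dimension nor any eigenvalue gap. For binary matrices, the minimax sample size is of order $d^2\kappa^4/\nu^2$ in general and $d\kappa^4/\nu^2$ for independent entries. We also characterize the attainable bounds on the last error time for an arbitrary property of a mean vector, which makes the Dembo--Peres criterion for means quantitative.
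\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ real $d\times d$ random matrices with unknown mean
\[
 M=\E X_1 .
\]
After each observation a learner guesses whether $M$ is diagonalizable. The learner is \emph{eventually almost surely} (e.a.s.) correct if the time $L$ of its last wrong guess is finite with probability one. Wu and Santhanam \cite{ws} asked whether such a learner exists for binary matrices.

Zhao \cite{zhao} showed that it does, over both $\R$ and $\C$, and that a finite moment of any order $r>1$ is enough. That proof fixes $d$ and applies quantifier elimination to a system with order $d^2$ variables. It gives no bound on $L$ or on the running time, and \cite{zhao} leaves finite-sample and efficient prediction open. We state these questions as follows.

\begin{problem}\label{prob}
How small can $L$ be made, in terms of the mean, the dimension and the tails of the observations? Can a polynomial-time predictor attain the optimal bounds?
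\end{problem}

No bound can hold uniformly in $M$. For $p>0$ and $K\geq1$, consider
\begin{equation}\label{eq:pair}
 A=\begin{pmatrix}0&p\\0&0\end{pmatrix},
 \qquad
 B=\begin{pmatrix}0&p\\p/K^2&0\end{pmatrix}.
\end{equation}
The matrix $A$ has a defect of size $p$. Conjugation by $\diag(K,1)$ makes $B$ symmetric, so $B$ has an eigenvector matrix of condition number $K$. The two are at distance $p/K^2$. A learner must therefore be slow on ill-conditioned matrices or on weakly defective ones. We show that this pair governs the trade-off in every dimension. Our contributions are the following.

\begin{enumerate}[(i)]
\item For an arbitrary property of a mean vector $\theta$ and an arbitrary function $T$, we give a necessary and sufficient condition for a last error time of order $T(\theta)$ to be attainable.
\item We prove a dimension-free separation inequality, with the best constant, between well-conditioned and defective matrices. We also give a polynomial-time statistic that detects this separation up to an absolute factor.
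\item We answer Problem~\ref{prob} by finding the exact region of attainable exponents, boundary included, for each $r>1$. One predictor serves all dimensions, and also infinite matrices whose mean has unknown finite rank.
\item For binary matrices we find the exact order of dependence on $d$, and we show that $L$ has stretched-exponential tails.
\end{enumerate}

\paragraph{Status of the question.}
Dembo and Peres \cite{dp} proved that, under a moment of order $r>1$, two sets of means can be told apart with finitely many errors exactly when they lie in disjoint $F_\sigma$ sets. This criterion, its recent relatives \cite{boeken}, and the theorems of \cite{ws,zhao} on mean matrices concern the existence of a predictor. The closest quantitative results are the iterated-logarithm lower bounds of Farrell \cite{farrell} and Chen and Li \cite{chenli} for sequentially testing the sign of a scalar mean. We adapt the idea, used in \cite{chenli}, of changing measure at many scales. On the matrix side, Banks, Kulkarni, Mukherjee and Srivastava \cite[Proposition~4.1]{bkms} showed that, for small $\varepsilon$, every $\varepsilon$-perturbation of the $n\times n$ Jordan block has eigenvector condition number at least $c_n\varepsilon^{-(1-1/n)}$. Our inequality has the exponent of their case $n=2$, and holds for all matrices and all perturbation sizes. We know of no earlier answer to Problem~\ref{prob}.

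\section{Model and main results}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Let $Y_1,Y_2,\ldots$ be i.i.d.\ in $\R^m$ with mean $\theta$. For $1<r\leq\infty$, let $\cP_r$ be the class of laws with $\E|Y_1-\theta|^r\leq1$, read as $|Y_1-\theta|\leq1$ almost surely when $r=\infty$. Put
\[
 \gamma_r=1-\frac1{\min\{r,2\}} .
\]
A predictor for $S\subseteq\R^m$ is a sequence of Borel maps $\Phi_N:(\R^m)^N\to\{0,1\}$. Its last error time is
\[
 L=\sup\bigl\{N\geq1:\Phi_N(Y_1,\ldots,Y_N)\neq\ind{\theta\in S}\bigr\},
 \qquad \sup\varnothing=0 .
\]
A \emph{deadline} is any function $T:\R^m\to[1,\infty)$. It is \emph{attainable} over $\cP_r$ if for each $\delta>0$ there are a predictor and a constant $C$ such that
\[
 \Pp(L<\infty)=1
 \quad\text{and}\quad
 \Pp\bigl(L\geq C\,T(\theta)\bigr)\leq\delta
 \qquad\text{for every law in }\cP_r .
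\]
For an integer $k\geq0$, the distance from $\theta$ to the points of the opposite label that are due by time $2^k$ is
\[
 g_k(\theta)=\inf\bigl\{|\theta-\theta'|:\ \ind{\theta'\in S}\neq\ind{\theta\in S},\ T(\theta')\leq2^k\bigr\},
 \qquad\inf\varnothing=\infty .
\]

\begin{theorem}[Deadline principle]\label{thm:principle}
Let $S\subseteq\R^m$ and the deadline $T$ be arbitrary.
\begin{enumerate}[(a)]
\item For $1<r<2$, $T$ is attainable over $\cP_r$ if and only if there is $c>0$ with
\begin{equation}\label{eq:gap}
 g_k(\theta)\geq c\,2^{-k\gamma_r}\qquad\text{whenever }2^k\geq T(\theta).
\end{equation}
\item For $2\leq r\leq\infty$, $T$ is attainable over $\cP_r$ if and only if there is $C>0$ with
\begin{equation}\label{eq:series}
 \sum_{k:\,2^k\geq T(\theta)}\exp\bigl(-C\,2^kg_k(\theta)^2\bigr)\leq\frac12
 \qquad\text{for every }\theta .
\end{equation}
\end{enumerate}
\end{theorem}

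Bounding a single term of \eqref{eq:series} shows that \eqref{eq:gap} is necessary for every $r>1$.

For matrices we take $m=d^2$ and fix $\F\in\{\R,\C\}$. Diagonalizability always refers to $\F$. The \emph{condition number} of $A\in\R^{d\times d}$ is
\[
 \kappa(A)=\inf\bigl\{\|V\|\,\|V^{-1}\|:\ V\in GL_d(\F),\ V^{-1}AV\text{ is diagonal}\bigr\}\in[1,\infty].
\]
The \emph{defect} $\nu(A)$ is the supremum of the numbers $p>0$ such that
\begin{equation}\label{eq:chain}
 (A-\lambda I)y=px,\qquad (A-\lambda I)x=-qy
\end{equation}
for some orthonormal $x,y\in\F^d$, some $\lambda\in\F$ and some $q$, where we require $q=0$ if $\F=\C$ and $q\geq0$ if $\F=\R$. If there is no such $p$, then $\nu(A)=0$. The case $q=0$ is a Jordan chain, and the case $q>0$ is a pair of nonreal eigenvalues. Exactly one of $\kappa(A)<\infty$ and $\nu(A)>0$ holds (Lemma~\ref{lem:dichotomy}). For $a,b>0$ we put $h=\max\{a,b\}$ and
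\[
 T_{a,b}(A)=
 \begin{cases}
 \kappa(A)^a&\text{if $A$ is diagonalizable},\\
 \max\{1,\nu(A)^{-b}\}&\text{otherwise}.
 \end{cases}
\]

\begin{theorem}[Resolution of Problem~\ref{prob}]\label{thm:main}
Let $1<r\leq\infty$ and $a,b>0$.
\begin{enumerate}[(a)]
\item Suppose $2/a+1/b\leq\gamma_r$. Then the predictor \eqref{eq:predictor}, which depends only on $a$, $b$ and $\F$, satisfies
\[
 \Pp\bigl(L\geq u\,T_{a,b}(M)\bigr)\leq48\,h\,\sigma\,u^{-1/h}\qquad(u>0)
\]
for every $d$, every $\sigma\geq1$, and every law such that $X_1/\sigma$ has law in $\cP_r$.
\item Suppose $2/a+1/b>\gamma_r$. Then $T_{a,b}$ is not attainable over $\cP_r$ in any dimension $d\geq2$.
\item For fixed rational $a,b$ and rational data, the $N$th output of \eqref{eq:predictor} is computable from the sample mean in time polynomial in $d$, $\log N$ and the bit length of that mean.
\end{enumerate}
\end{theorem}

For example, $a=b=6$ is admissible under a variance bound, and neither exponent can be lowered without raising the other. Letting $u\to\infty$ in (a) gives e.a.s.\ correctness for every law with a finite $r$th moment, so (a) contains the diagonalizability theorem of \cite{zhao}.

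In the binary model the noise level grows with $d$. Let $\cB_d$ be the class of all laws on $\{0,1\}^{d\times d}$, and let $\cI_d$ be the subclass with independent entries. Put $\sigma_d=d$ for $\cB_d$ and $\sigma_d=3\lceil\sqrt d\,\rceil$ for $\cI_d$. In either class, let $n(K,p)$ be the least sample size at which some test decides diagonalizability with error probability at most $1/8$ whenever $\kappa(M)\leq K$ or $\nu(M)\geq p$.

\begin{theorem}[Binary matrices]\label{thm:binary}
\leavevmode
\begin{enumerate}[(a)]
\item Suppose $2/a+1/b\leq1/2$. In either class, the predictor \eqref{eq:predictor} applied to the matrices $X_i/\sigma_d$ satisfies
\[
 \Pp\bigl(L\geq u\,T_{a,b}(M/\sigma_d)\bigr)\leq C_h\exp(-u^{2/h}/32)\qquad(u>0),
\]
where $C_h$ depends only on $h$.
\item For $K\geq1$, up to absolute constant factors,
\[
 n(K,p)\asymp
 \begin{cases}
 d^2K^4/p^2&\text{in $\cB_d$, for $d\geq3$ and $0<p\leq d/8$},\\
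 d\,K^4/p^2&\text{in $\cI_d$, for $d\geq4$ and $0<p\leq1/2$}.
 \end{cases}
\]
\end{enumerate}
\end{theorem}

Since $\kappa$ is scale invariant, (a) bounds the expected number of errors at a diagonalizable mean by $O(\kappa(M)^a)$, uniformly in $d$.

Section~\ref{sec:principle} proves Theorem~\ref{thm:principle}. Section~\ref{sec:geometry} develops the matrix analysis and proves Theorem~\ref{thm:main}. Section~\ref{sec:binary} proves Theorem~\ref{thm:binary}.

\section{Predicting a mean property by a deadline}\label{sec:principle}

The upper bounds come from estimating $\theta$ at dyadic times and reporting the label of the nearest point that is already due. The lower bounds show that no other rule attains more deadlines.

\subsection{Estimation at dyadic times}

Both estimates below are standard, and we include the proofs. The first is a bound of Baum--Katz type \cite{bk} for the sample mean $\widehat\theta_n$. The second is the construction of Devroye, Lerasle, Lugosi and Oliveira \cite[Section~4]{dllo}.

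\begin{lemma}\label{lem:bk}
Let $1<r<2$, $u>0$ and $n_k=\ell2^k$, where $\ell\geq1$ is an integer. There is a constant $C_r$, depending only on $r$, such that
\[
 \sum_{k\geq0}\Pp\bigl(|\widehat\theta_{n_k}-\theta|\geq u\,n_k^{-\gamma_r}\bigr)\leq C_r\,u^{-r}\,\E|Y_1-\theta|^r .
\]
\end{lemma}

\begin{proof}
Put $z=|Y_1-\theta|$ and $t_k=un_k^{1/r}$. Split each $Y_i-\theta$ according to whether its norm exceeds $t_k$, and center both parts. Chebyshev's inequality for the small parts and Markov's inequality for the large parts bound the $k$th term by
\[
 4n_k\,\E\min\{z^2/t_k^2,\ z/t_k\}
 =4u^{-r}\,\E\Bigl[z^r\min\bigl\{(z/t_k)^{2-r},\ (t_k/z)^{r-1}\bigr\}\Bigr].
\]
The $t_k$ grow geometrically with ratio $2^{1/r}$, so the sum over $k$ of the last minimum is bounded in terms of $r$ alone.
\end{proof}

\begin{lemma}\label{lem:mom}
There are Borel estimators $\widetilde\theta_n$ such that, for every law in $\cP_2$ and every $x>0$,
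\[
 \Pp\bigl(|\widetilde\theta_n-\theta|\geq x\bigr)\leq8m\exp\Bigl(-\frac{n\min\{x^2,1\}}{600m}\Bigr).
\]
\end{lemma}

\begin{proof}
By a union bound over coordinates it suffices to treat $m=1$. For $1\leq j\leq n$, form $j$ disjoint blocks of size $\lfloor n/j\rfloor\geq n/(2j)$. Let $I_j$ be the closed interval of radius $12\sqrt{j/n}$ around the median of the block means. A block mean is farther than this radius from $\theta$ with probability at most $1/64$. Hence $\Pp(\theta\notin I_j)\leq2^j64^{-j/2}=4^{-j}$.

Let $\widetilde\theta_n$ be the midpoint of $I_i\cap\cdots\cap I_n$ for the least $i$ that makes this set nonempty. If $\theta\in I_j\cap\cdots\cap I_n$, then $\widetilde\theta_n\in I_j$. Therefore
\[
 \Pp\bigl(|\widetilde\theta_n-\theta|>24\sqrt{j/n}\bigr)\leq2\cdot4^{-j}.
\]
Take $j=\lfloor n\min\{x^2,1\}/600\rfloor$. The claim is trivial when this is zero.
\end{proof}

\subsection{The nearest-set predictor}

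\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:principle}]
Let $n_k=\ell2^k$. Let $\theta_k^*$ be $\widehat\theta_{n_k}$ in case (a) and $\widetilde\theta_{n_k}$ in case (b). Set $\Phi_N=0$ for $N<\ell$, and for $n_k\leq N<n_{k+1}$ set
\[
 \Phi_N=\mathbf 1\Bigl\{\dist\bigl(\theta_k^*,\,S\cap\{T\leq2^k\}\bigr)<\dist\bigl(\theta_k^*,\,S^c\cap\{T\leq2^k\}\bigr)\Bigr\}.
\]
The distance to any set is continuous or identically infinite, so $\Phi_N$ is Borel. If $2^k\geq T(\theta)$ and $|\theta_k^*-\theta|<g_k(\theta)/2$, the prediction on block $k$ is correct. It is thus enough to show that
\[
 \Sigma_\ell=\sum_{k:\,2^k\geq T(\theta)}\Pp\bigl(|\theta_k^*-\theta|\geq g_k(\theta)/2\bigr)
\]
tends to zero as $\ell\to\infty$, uniformly over $\cP_r$. Indeed $\Pp(L\geq2\ell T(\theta))\leq\Sigma_\ell$, and $\Sigma_\ell<\infty$ gives $L<\infty$ almost surely by the Borel--Cantelli lemma.

Under \eqref{eq:gap}, Lemma~\ref{lem:bk} with $u=c\ell^{\gamma_r}/2$ gives $\Sigma_\ell\leq C_r(c\ell^{\gamma_r}/2)^{-r}$. Under \eqref{eq:series}, take $\ell$ so large that $w=\ell/(2400mC)\geq1$. Lemma~\ref{lem:mom} and the inequality $\sum x_k^w\leq(\sum x_k)^w$ give
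\[
 \Sigma_\ell\leq8m\Bigl(2^{-w}+\sum_{k\geq0}e^{-\ell2^k/(600m)}\Bigr).
\]
Both bounds tend to zero.
\end{proof}

This recovers the semialgebraic principle of \cite{zhao}. Suppose that $S$ and $S^c$ are increasing unions of compact sets $A_j$ and $B_j$, as they are when $S$ is semialgebraic, and let $1<r<2$. Choose $0\leq k_1<k_2<\cdots$ with $\dist(A_j,B_j)\geq2^{-k_j\gamma_r}$. Put $T(\theta)=2^{k_j}$ for the least $j$ with $\theta\in A_j\cup B_j$. Then \eqref{eq:gap} holds, and $\Sigma_\ell<\infty$ for every law with a finite $r$th moment.

\subsection{Matching lower bounds}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:principle}]
Take a predictor and an integer $C_0\geq1$ with $\Pp(L\geq C_0T(\theta))\leq1/8$ throughout $\cP_r$. Put $N_k=C_02^k$. Fix $\theta$, and consider only indices $k$ with $2^k\geq T(\theta)$. Call $v$ a \emph{$k$-shift} if $\theta+v$ has the opposite label and $T(\theta+v)\leq2^k$.

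(a) We use the familiar rare-outlier pair of laws; compare \cite[Theorem~3.1]{dllo}. The point mass at $\theta$ lies in $\cP_r$, so $\Phi_{N_k}(\theta,\ldots,\theta)=\ind{\theta\in S}$. Let $v$ be a $k$-shift and $\eta=1/(2N_k)$. The law $(1-\eta)\delta_\theta+\eta\delta_{\theta+v/\eta}$ has mean $\theta+v$, and its central $r$th moment is at most $2|v|^r\eta^{1-r}$. It produces the sample $(\theta,\ldots,\theta)$, and hence an error at time $N_k$, with probability at least $1/2$. So it is not in $\cP_r$. This gives $|v|>2^{-1/r}\eta^{\gamma_r}$, which proves \eqref{eq:gap}.

(b) Put $c_0=1/(2\sqrt m)$. For $|v|\leq c_0$, let $\Pp_v$ govern i.i.d.\ copies of $\theta+c_0\xi$, where $\xi_1,\ldots,\xi_m$ are independent signs with $\E\xi_j=v_j/c_0$. This law has mean $\theta+v$ and lies in $\cP_\infty\subseteq\cP_r$. Its relative entropy with respect to $\Pp_0$ is at most $4m|v|^2$ per observation. Define the stopping time
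\[
 \tau=\inf\bigl\{N\geq C_0T(\theta):\Phi_N\neq\ind{\theta\in S}\bigr\}.
\]
Then $\Pp_0(\tau<\infty)\leq1/8$, while $\Pp_v(\tau\leq N_k)\geq7/8$ for each $k$-shift with $|v|\leq c_0$. For such $v$, Pinsker's inequality forces $4m|v|^2N_k\geq1$. In particular $g_k(\theta)>0$.

Let $J$ be the set of $k$ with $g_k(\theta)<c_0/2$. For $k\in J$ choose a $k$-shift $v_k$ with $|v_k|\leq2g_k(\theta)$, and put
\[
 D_k=4m|v_k|^2N_k\geq1,\qquad E_k=\bigl\{N_k/(8D_k)<\tau\leq N_k\bigr\}.
\]
The first $\lfloor N_k/(8D_k)\rfloor$ observations carry relative entropy at most $1/8$. Pinsker's inequality gives $\Pp_{v_k}(\tau\leq N_k/(8D_k))\leq1/8+1/4$, so $\Pp_{v_k}(E_k)\geq1/2$. The event $E_k$ depends on the first $N_k$ observations, and the data-processing inequality yields
\[
 D_k\geq\Pp_{v_k}(E_k)\log\frac1{\Pp_0(E_k)}-\log2,
 \qquad\text{hence}\qquad
 \Pp_0(E_k)\geq\tfrac14e^{-2D_k}.
\]
The events $E_k$ may overlap, but their weighted overlap is bounded. None occurs when $\tau=\infty$, and when $\tau<\infty$,
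\[
 \sum_{k\in J}\frac{\mathbf 1_{E_k}}{8D_k}\leq\sum_{k:\,N_k\geq\tau}\frac{\tau}{N_k}\leq2 .
\]
Taking expectations under $\Pp_0$ gives $\sum_{k\in J}e^{-2D_k}/D_k\leq8$. Since $1\leq D_k\leq e^{D_k}$, it follows that $\sum_{k\in J}e^{-7D_k}\leq8e^{-4}<1/4$.

Set $C=112mC_0$. Then $C2^kg_k(\theta)^2$ is at least $7D_k$ for $k\in J$, and at least $7\cdot2^k$ for the remaining $k$. As $\sum_{k\geq0}e^{-7\cdot2^k}<1/4$, this proves \eqref{eq:series}.
\end{proof}

\section{Metric geometry of diagonalizability}\label{sec:geometry}

Theorem~\ref{thm:principle} reduces Problem~\ref{prob} to distances between matrices of opposite labels. We first bound those distances, and then replace the nearest-set rule by one that can be computed.

\begin{lemma}\label{lem:dichotomy}
A matrix $A$ is nondiagonalizable if and only if $\nu(A)>0$.
\end{lemma}

\begin{proof}
If \eqref{eq:chain} holds with $p>0$, then the restriction of $A$ to the invariant plane spanned by $x,y$ is not diagonalizable, so neither is $A$. Conversely, let $A$ be nondiagonalizable. If it has a Jordan chain of length two at an eigenvalue in $\F$, orthonormalizing the chain gives \eqref{eq:chain} with $q=0$. Otherwise $\F=\R$, and $A$ has a real invariant plane with nonreal eigenvalues. Let $\lambda$ be their real part. On that plane $A-\lambda I$ has trace zero, so its diagonal vanishes in some orthonormal basis. Its determinant is positive, so the off-diagonal entries have opposite signs. Changing the sign of a basis vector if needed gives \eqref{eq:chain} with $p,q>0$.
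\end{proof}

We use the following change of inner product twice. Suppose $V^{-1}BV$ is diagonal, and scale $V$ so that $\|V\|=1$ and $\|V^{-1}\|=K$. Put $G=(V^{-1})^*V^{-1}$ and $\ip{x}{y}_G=\ip{Gx}{y}$. Then $I\preceq G\preceq K^2I$. In this inner product $R=B-\lambda I$ is normal for every $\lambda\in\F$, and self-adjoint if $\F=\R$. A normal operator and its adjoint give each vector images of equal length, so
\begin{equation}\label{eq:normal}
 |\ip{Rw}{x}_G|\leq|w|_G\,|Rx|_G\qquad\text{for all }x,w .
\end{equation}

\begin{proposition}[Sharp separation]\label{prop:sep}
For every $A$ and every diagonalizable $B$,
\[
 \|A-B\|\geq\frac{\nu(A)}{1+\kappa(B)^2}.
\]
\end{proposition}

\begin{proof}
Put $\varepsilon=\|A-B\|$, take data as in \eqref{eq:chain}, and let $K,G,R$ be as above. Then $Ry=px+f_1$ and $Rx=-qy+f_2$ with $|f_1|,|f_2|\leq\varepsilon$. Over $\C$, \eqref{eq:normal} gives $|\ip{Ry}{x}_G|\leq K^2\varepsilon$. Over $\R$, self-adjointness gives $\ip{Ry}{x}_G=-q|y|_G^2+\ip{y}{f_2}_G\leq K^2\varepsilon$. In both cases, using $|Gx|\geq1$,
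\[
 p\,|x|_G^2\leq\varepsilon\bigl(K^2+|Gx|\bigr)\leq\varepsilon\bigl(K^2+|Gx|^2\bigr)\leq\varepsilon(1+K^2)\,|x|_G^2 .
\]
The last step is $(G-I)(K^2I-G)\succeq0$, as in the usual proof of Kantorovich's inequality. Now optimize over $p$ and $V$.
\end{proof}

\subsection{An explicit singular-value predictor}

For a complex matrix $H$, let $s_{\min}(H)=\inf_{|z|=1}|Hz|$. Define
\[
 H_\R(R)=R-iI,
 \qquad
 H_\C(R)=\begin{pmatrix}I&-R\\R&0\\0&I\end{pmatrix},
\]
and for $t>0$ put
\[
 \psi_t(A)=\inf_{\lambda\in\F,\ \rho\geq t}\ s_{\min}\Bigl(H_\F\bigl((A-\lambda I)/\rho\bigr)\Bigr).
\]
Over $\R$ this is the reciprocal of a truncated resolvent constant of Kreiss type, and part (i) below is the Bauer--Fike argument; see \cite{te}. Over $\C$, the idea of detecting a Jordan chain through the singular values of a block matrix follows Malyshev's formula \cite{malyshev} for the distance to a multiple eigenvalue. Our block matrix is different, because it must ignore semisimple multiple eigenvalues.

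\begin{proposition}\label{prop:psi}
The quantity $\psi_t(A)$ is nondecreasing in $t$, and:
\begin{enumerate}[(i)]
\item $\psi_t(A)\geq1/(2\kappa(A))$ if $\kappa(A)<\infty$;
\item $\psi_t(A)\leq t/\nu(A)$ if $\nu(A)>0$;
\item $|\psi_t(A)-\psi_t(A')|\leq\|A-A'\|/t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Monotonicity is clear, and (iii) follows from $\|H_\F(R)-H_\F(R')\|=\|R-R'\|$. Write $R=(A-\lambda I)/\rho$.

(i) Diagonalize $A$ by a matrix of condition number $K$. Over $\R$ the eigenvalues of $R$ are real, so $\|(R-iI)^{-1}\|\leq K$. Over $\C$, \eqref{eq:normal} gives
\[
 |x-Rw|_G^2\geq|x|_G^2-2|w|_G|Rx|_G\geq|x|_G^2-|Rx|_G^2-|w|_G^2 .
\]
Thus $Q=|x-Rw|_G^2+|Rx|_G^2+|w|_G^2$ dominates both $|x|_G^2$ and $|w|_G^2$. For $z=(x,w)$ we get $|z|^2\leq2Q\leq2K^2|H_\C(R)z|^2$. In either case $\psi_t(A)\geq1/(2K)$.

(ii) Take data as in \eqref{eq:chain}. It suffices to prove $\psi_t(A)\leq t/p$. Over $\C$, choose $\rho=t$ and $z=(x,(t/p)y)$. Then $|z|\geq1$ and $H_\C(R)z=(0,0,(t/p)y)$. Over $\R$ there are two cases. If $pq\geq t^2$, choose $\rho=\sqrt{pq}$; then $i$ is an eigenvalue of $R$ and $\psi_t(A)=0$. If $pq<t^2$, choose $\rho=t$ and $z=x+i(t/p)y$. Then $|z|\geq1$, and $(R-iI)z=(t/p-q/t)y$ has norm at most $t/p$.
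\end{proof}

Let $\widehat M_N$ be the sample mean. Let $\alpha_N$ and $\beta_N$ be the least integer powers of two with $\alpha_N\geq N^{-1/a}$ and $\beta_N\geq N^{-1/b}$. Our predictor is
\begin{equation}\label{eq:predictor}
 \Phi_N=\mathbf 1\bigl\{\psi_{\alpha_N\beta_N}(\widehat M_N)\geq\alpha_N\bigr\}.
\end{equation}
It is Borel by Proposition~\ref{prop:psi}(iii). The next lemma says that, after the deadline, an error needs a deviation exceeding $N^{-2/a-1/b}$ by a polynomially growing factor. This is why the boundary of the exponent region is attained with no logarithmic loss.

\begin{lemma}[Growing margin]\label{lem:margin}
Put $T=T_{a,b}(M)$. If $N\geq8^hT$ and $\Phi_N$ is wrong, then
\[
 \|\widehat M_N-M\|\geq\tfrac14\,N^{-2/a-1/b}\,(N/T)^{1/h}.
\]
\end{lemma}

\begin{proof}
Write $\varepsilon=\|\widehat M_N-M\|$, $\alpha=\alpha_N$ and $\beta=\beta_N$. Suppose first that $\kappa=\kappa(M)<\infty$. Then $\alpha\leq2N^{-1/a}\leq1/(4\kappa)$, and an error means
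\[
 \frac1{4\kappa}\geq\alpha>\psi_{\alpha\beta}(\widehat M_N)\geq\frac1{2\kappa}-\frac{\varepsilon}{\alpha\beta}.
\]
Hence $\varepsilon\geq\alpha\beta/(4\kappa)\geq\frac14N^{-2/a-1/b}(N/T)^{1/a}$.

Suppose next that $\nu=\nu(M)>0$. Then $\nu\geq T^{-1/b}$ and $\beta\leq2N^{-1/b}\leq\nu/4$. So $t=\alpha\nu/2$ is at least $\alpha\beta$, and an error means
\[
 \alpha\leq\psi_{\alpha\beta}(\widehat M_N)\leq\psi_t(\widehat M_N)\leq\frac\alpha2+\frac\varepsilon t .
\]
Hence $\varepsilon\geq\alpha^2\nu/4\geq\frac14N^{-2/a-1/b}(N/T)^{1/b}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $Z_N=\sum_{i\leq N}(X_i-M)$ and $s=\min\{r,2\}$. Split each $X_i-M$ according to whether its Frobenius norm exceeds $t=\sigma N^{1/s}$, and center both parts. Bounding the small parts in $L^2$ and the large parts in $L^1$ gives
\[
 \E\|Z_N\|\leq\E\|Z_N\|_F\leq(N\sigma^st^{2-s})^{1/2}+2N\sigma^st^{1-s}=3\sigma N^{1/s}.
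\]
We may assume $u\geq8^h$, since otherwise the claimed bound exceeds one. Put $n_j=2^juT_{a,b}(M)$. By Lemma~\ref{lem:margin} and $1-2/a-1/b\geq1/s$, an error in $[n_j,2n_j)$ forces
\begin{equation}\label{eq:block}
 \max_{N\leq2n_j}\|Z_N\|\geq\tfrac14\,n_j^{1/s}(2^ju)^{1/h}.
\end{equation}
Doob's inequality for the submartingale $\|Z_N\|$ bounds the probability of \eqref{eq:block} by $24\sigma(2^ju)^{-1/h}$. Sum over $j\geq0$, using $1-2^{-1/h}\geq1/(2h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Pad the matrices $A,B$ of \eqref{eq:pair} with zeros, and take $K=2^{k/a}$ and $p=2^{-k/b}$. They have opposite labels, and both have $T_{a,b}\leq2^k$. Hence $g_k(A)\leq2^{-k(2/a+1/b)}$. As $k\to\infty$ this violates \eqref{eq:gap}, which is necessary for every $r>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The entries of $H=\rho\,H_\F((A-\lambda I)/\rho)$ are affine in $\Re\lambda$, $\Im\lambda$ and $\rho$. We have $\psi_t(A)<\alpha$ exactly when
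\[
 \exists\,\lambda\in\F,\ \rho,\mu\in\R:\qquad\rho\geq t,\quad\mu<\alpha^2,\quad\det(H^*H-\mu\rho^2I)=0 .
\]
For rational $A$, the determinant is a polynomial with rational coefficients, of degree at most $6d$, in at most four real variables. Its coefficients can be found in polynomial time by interpolation from at most $(6d+1)^4$ numerical determinants. An existential sentence over the reals in a \emph{fixed} number of variables is decidable in time polynomial in the number, the degrees and the coefficient bit lengths of its polynomials \cite[Theorem~1.1]{renegar}. Finally, $\alpha_N$ and $\beta_N$ have $O(\log N)$ bits and are found by comparing integer powers.
\end{proof}

\section{Binary observations: a dependence dichotomy}\label{sec:binary}

Lemma~\ref{lem:margin} measures the noise in operator norm. The predictor therefore benefits when the entries are independent, and we show that it benefits as much as possible.

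\begin{lemma}\label{lem:conc}
In either binary class, for $n\geq1$ and $v\geq2$,
\[
 \Pp\Bigl(\max_{N\leq n}\|Z_N\|\geq v\,\sigma_d\sqrt n\Bigr)\leq e^{-v^2}.
\]
\end{lemma}

\begin{proof}
We may take $n$ to be an integer. In each case we apply Doob's inequality to $e^{t\|Z_N\|}$ and optimize over $t>0$.

In $\cB_d$ we have $\E\|Z_n\|\leq\E\|Z_n\|_F\leq d\sqrt n/2$, and changing one observation changes $\|Z_n\|$ by at most $d$. The bounded-differences estimate \cite[Section~6.1]{blm} gives $\E e^{t\|Z_n\|}\leq\exp(td\sqrt n/2+t^2d^2n/8)$. The resulting bound is $\exp(-2(v-1/2)^2)\leq e^{-v^2}$.

In $\cI_d$, take a $1/4$-net of the unit sphere with at most $9^d$ points. Then $\|Z_n\|\leq2\max x^\top Z_ny$, the maximum being over pairs in the net \cite[Chapter~4]{vershynin}. Hoeffding's lemma gives $\E e^{t\|Z_n\|}\leq81^de^{t^2n/2}$. The resulting bound is at most $81^de^{-9dv^2/2}\leq e^{-v^2}$.
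\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}(a)]
Let $u\geq12^h$ and $n_j=2^juT_{a,b}(M/\sigma_d)$. An error in $[n_j,2n_j)$ forces \eqref{eq:block} for $Z_N/\sigma_d$, with $s=2$. By Lemma~\ref{lem:conc} this has probability at most $\exp(-(2^ju)^{2/h}/32)$. The sum over $j\geq0$ is at most $C_h$ times its first term. Enlarging $C_h$ covers $u<12^h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}(b)]
\emph{Upper bounds.} Put $t=p/(8K)$, and suppose $\|\widehat M_N-M\|\leq p/(64K^2)$. By Proposition~\ref{prop:psi}, $\psi_t(\widehat M_N)$ is at least $3/(8K)$ if $\kappa(M)\leq K$, and at most $2/(8K)$ if $\nu(M)\geq p$. By Lemma~\ref{lem:conc} with $v=2$, any $N\geq(128\sigma_dK^2/p)^2$ therefore suffices.

For the lower bounds put $\varepsilon=p/K^2$, and let $\mathbf J$ be the all-ones matrix. A test with error at most $1/8$ forces total variation distance at least $3/4$ between any two mixtures of sample laws with opposite labels.

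\emph{Dependent entries.} For $d\geq3$, the vectors with coordinates $x_j=\sqrt{2/d}\cos(2\pi j/d)$ and $y_j=\sqrt{2/d}\sin(2\pi j/d)$ are orthonormal and lie in $\ker\mathbf J$. Put
\[
 A=\tfrac12\mathbf J+p\,xy^\top,\qquad B=A+\varepsilon\,yx^\top .
\]
These are orthogonal direct sums of the matrices \eqref{eq:pair} with a symmetric matrix, so $\nu(A)\geq p$ and $\kappa(B)\leq K$. To generate an observation, draw a sign $\xi$, and then draw independent Bernoulli entries with mean matrix $A+(d/8)\xi\,yx^\top\in[0,1]^{d\times d}$. The overall mean is $A$ if $\E\xi=0$, and $B$ if $\E\xi=8\varepsilon/d$. The relative entropy of the second law with respect to the first is at most that of the signs, which is at most $(8\varepsilon/d)^2$. Pinsker's inequality gives $N\geq d^2/(64\varepsilon^2)$.

\emph{Independent entries.} We hide the Jordan chain in a random direction and use the standard second-moment bound for mixtures \cite{ingster}. Let $\ell=\lfloor d/4\rfloor$. Let $U$ and $W$ be the $d\times\ell$ matrices with columns $(e_{4j-3}-e_{4j-2})/\sqrt2$ and $(e_{4j-1}-e_{4j})/\sqrt2$. For $w\in\{\pm\ell^{-1/2}\}^\ell$ put
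\[
 B=\tfrac12\mathbf J+p\,UW^\top+\varepsilon\,WU^\top,
 \qquad
 A_w=B-\varepsilon\,(Ww)(Uw)^\top .
\]
All entries lie in $[1/4,3/4]$. As before $\kappa(B)\leq K$. Also $A_wUw=0$ and $A_wWw=p\,Uw$, so $\nu(A_w)\geq p$.

For each pair $j,k\leq\ell$, the matrix $\Delta_w=A_w-B$ has four entries $\pm\varepsilon w_jw_k/2$, with signs that do not depend on $w$. Its other entries vanish. At these four positions $B$ equals $1/2$ unless $j=k$. Summing over positions $\pi$,
\[
 \Gamma(w,w'):=\sum_\pi\frac{\Delta_w(\pi)\Delta_{w'}(\pi)}{B(\pi)(1-B(\pi))}\leq4\varepsilon^2\ip{w}{w'}^2+\frac{2\varepsilon^2}\ell .
\]
Let $\chi^2$ be the chi-squared divergence of the uniform mixture of the $N$-sample laws with means $A_w$ from the $N$-sample law with mean $B$. For independent uniform $w,w'$, the variable $\zeta=\sqrt\ell\,\ip{w}{w'}$ is a normalized sum of independent signs, so $\E e^{t\zeta^2}\leq(1-2t)^{-1/2}$ for $0\leq t<1/2$. If $\eta=N\varepsilon^2/\ell\leq1/16$, then
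\[
 1+\chi^2=\E\prod_\pi\Bigl(1+\frac{\Delta_w(\pi)\Delta_{w'}(\pi)}{B(\pi)(1-B(\pi))}\Bigr)^N
 \leq\E e^{N\Gamma(w,w')}\leq\frac{e^{2\eta}}{\sqrt{1-8\eta}}<2 .
\]
The total variation distance is then below $1/2$. Hence $N>\ell/(16\varepsilon^2)\geq d/(112\varepsilon^2)$.
\end{proof}

\begin{corollary}[Sharpness in the binary model]
Consider $\cB_d$ with $d\geq3$, or $\cI_d$ with $d\geq4$, and let $\rho,C>0$. Suppose some predictor has $\Pp(L\geq C\,T_{a,b}(M/\rho))\leq1/8$ throughout the class. Then $2/a+1/b\leq1/2$. If equality holds, then $\rho\geq c\,\sigma_d/\sqrt C$ for an absolute constant $c>0$.
\end{corollary}

\begin{proof}
For large $n$, apply Theorem~\ref{thm:binary}(b) to the test $\Phi_{\lceil Cn\rceil}$, with $K=n^{1/a}$ and $p=\rho n^{-1/b}$. This gives $Cn+1\geq c^2(\sigma_d/\rho)^2n^{4/a+2/b}$. Let $n\to\infty$.
\end{proof}

\section{Extreme dimensions and interpretive limits}

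The scalar case shows how the two parts of Theorem~\ref{thm:principle} differ. Let $S=\{0\}\subset\R$, with $T(0)=1$ and $T(\theta)=\max\{1,|\theta|^{-1/\gamma_r}\}$ elsewhere. Then $g_k(0)=2^{-k\gamma_r}$, and \eqref{eq:gap} holds. So $T$ is attainable for $r<2$. For $r\geq2$ the series \eqref{eq:series} diverges at $0$, and $T$ is not attainable. This is the obstruction behind Farrell's iterated logarithm \cite{farrell}.

The two-by-two case shows that the constant in Proposition~\ref{prop:sep} is the best possible. For $0<\varepsilon\leq p/2$, the matrices
\[
 A=\begin{pmatrix}0&p\\0&0\end{pmatrix},
 \qquad
 B=\begin{pmatrix}0&p-\varepsilon\\\varepsilon&0\end{pmatrix}
\]
have $\|A-B\|=\varepsilon$, $\nu(A)\geq p$ and $1+\kappa(B)^2\leq p/\varepsilon$. Equality therefore holds.

At the other extreme, let the observations be Hilbert--Schmidt operators on $\ell^2$. Define $\kappa$ using bounded invertible $V$, and define $\nu$ and $\psi_t$ as before.

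\begin{corollary}[Infinite matrices]
The bound of Theorem~\ref{thm:main}(a) holds for $d=\infty$ whenever $\kappa(M)<\infty$ or $\nu(M)>0$, and in particular whenever $M$ has finite rank. No predictor is e.a.s.\ correct for all Hilbert--Schmidt means, even if each observation is binary with at most two nonzero entries.
\end{corollary}

\begin{proof}
Finite dimension enters the proof of Theorem~\ref{thm:main}(a) only through Lemma~\ref{lem:dichotomy}. An operator of finite rank is the orthogonal direct sum of a finite matrix and zero, so it satisfies the same dichotomy.

For the second claim, fix $\omega\in[0,1]^{\mathbb N}$. Choose $j\geq1$ with probability $2^{-j}$, and place $\bigl(\begin{smallmatrix}0&1\\\xi&0\end{smallmatrix}\bigr)$ in the $j$th diagonal block, with $\xi\sim\mathrm{Bernoulli}(\omega_j)$ and zeros elsewhere. This law is continuous in total variation for the product topology on $\omega$, so $\omega\mapsto\Pp_\omega(\Phi_N=1)$ is continuous. The mean has $\kappa<\infty$ if $\inf_j\omega_j>0$, and $\nu>0$ if some $\omega_j=0$. Both sets of $\omega$ are dense. For an e.a.s.\ correct predictor, these continuous functions would converge pointwise to a nowhere continuous function on a compact metric space. This contradicts Baire's theorem.
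\end{proof}

The results have the following limits.
\begin{enumerate}[(i)]
\item The optimality in Theorem~\ref{thm:main} is among the deadlines $T_{a,b}$. Deadlines that use more information about $M$ are covered by Theorem~\ref{thm:principle}, with no claim of efficiency and with constants that may depend on the dimension.
\item A deadline depends on the unknown mean. It does not tell the learner when the last error has passed.
\item The binary lower bounds are proved only in the ranges of $d$ and $p$ stated in Theorem~\ref{thm:binary}.
\item The running time is polynomial, but its degree has not been optimized.
\end{enumerate}

\section{Conclusion}

Under an $r$th moment bound, the last error in predicting diagonalizability can be confined to time of order $\kappa^a$ on diagonalizable means and $\nu^{-b}$ on the others exactly when $2/a+1/b\leq\gamma_r$. The left side comes from the separation $\nu/(1+\kappa^2)$, and the right side is the rate at which a mean can be estimated. A singular-value test in a fixed number of real variables attains the whole region in polynomial time, and gives the optimal dependence on dimension for binary matrices. For other mean properties, Theorem~\ref{thm:principle} reduces the same question to distances between sublevel sets. Finding these distances for finer Jordan structure is a natural next problem.

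\section{Disclosure}

This manuscript, including its proofs, was produced by an AI system. It has not had independent expert review.

\begin{thebibliography}{99}

\bibitem{bkms} J.~Banks, A.~Kulkarni, S.~Mukherjee and N.~Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. \emph{Comm. Pure Appl. Math.} 74, 2021. arXiv:1906.11819.

\bibitem{bk} L.~E. Baum and M.~Katz. Convergence rates in the law of large numbers. \emph{Trans. Amer. Math. Soc.} 120:108--123, 1965.

\bibitem{boeken} P.~Boeken, E.~Skapinakis, K.~Genin and J.~M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.

\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{chenli} L.~Chen and J.~Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

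\bibitem{dp} A.~Dembo and Y.~Peres. A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22:106--117, 1994.

\bibitem{dllo} L.~Devroye, M.~Lerasle, G.~Lugosi and R.~I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2016. arXiv:1509.05845.

\bibitem{farrell} R.~H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.} 35:36--72, 1964.

\bibitem{ingster} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{malyshev} A.~N. Malyshev. A formula for the 2-norm distance from a matrix to the set of matrices with multiple eigenvalues. \emph{Numer. Math.} 83:443--454, 1999.

\bibitem{renegar} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part~I. \emph{J. Symbolic Comput.} 13:255--299, 1992.

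\bibitem{te} L.~N. Trefethen and M.~Embree. \emph{Spectra and Pseudospectra}. Princeton University Press, 2005.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{ws} C.~Wu and N.~Santhanam. Prediction with finitely many errors almost surely. In \emph{Proceedings of AISTATS}, 2021.

\bibitem{zhao} J.~Zhao. Predicting diagonalizability of a mean matrix. arXiv:2608.10482, 2026.

\end{thebibliography}

\end{document}
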